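\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf Instance-Optimal Non-Bayesian Social Learning\\ with Bounded and Balanced Training Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents that must identify the state of the world when each agent has seen a bounded number of training samples from each hypothesis. Signals take finitely many values, and all likelihoods are bounded below. We first show that pooling uncertain likelihood ratios can lead a large network to a wrong hypothesis with probability tending to one, whichever prior is used. We then give a rule for time-varying directed graphs in which the agents replace the prior by the empirical distribution of their evidence. Suppose that each agent has equally many samples for all hypotheses. For every $\varepsilon>0$, the rule can be tuned so that its limiting error probability is at most $C\,\OPT^{1-\varepsilon}$, for every number of agents and every choice of their models, with $C$ depending on neither. Here $\OPT$ is the minimax error of a centralized oracle that knows the models up to a relabeling of the hypotheses and a shuffle among similar agents. When such agents are drawn independently from a population, we also find the optimal error exponent in closed form.
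\end{abstract}

\section{Introduction}

Non-Bayesian social learning describes how agents with limited information reach a common decision by combining private signals with simple summaries of what their neighbors believe~\cite{jad,mol}. When every agent knows the distribution of its signals under every hypothesis, the theory is well developed. The beliefs on wrong hypotheses vanish exponentially fast, at rates given by the agents' Kullback--Leibler divergences~\cite{nou,lal}.

Uribe, Hare, Kaplan and Jadbabaie~\cite{src} removed the assumption of known models. Their agent $i$ knows hypothesis $\theta$ only through a histogram $Z^i_\theta$ of $R^i_\theta$ training samples on $K$ symbols. They proved that, over time-varying directed graphs, the log-beliefs generated by their \emph{uncertain likelihood ratio} converge to
\begin{equation}\label{eq:ulr}
\frac1m\sum_{i=1}^m\log\frac{P_{q^i}(Z^i_\theta)}{\int P_p(Z^i_\theta)\,\varpi(dp)}.
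\end{equation}
Here $m$ is the number of agents, $q^i$ is the distribution of the signals of agent $i$, $P_p$ is the multinomial mass function, and $\varpi$ is the uniform prior. Related results appear in~\cite{hare1,hare2}. Because the evidence is finite, a positive probability of error remains forever. These works do not determine how small that probability can be made, or by which rule. We address both questions for networks of any size whose members have little evidence each.

A toy example shows the difficulty. Every agent tosses each of two labeled coins twice, and then observes an unlabeled one indefinitely. The observed coin has bias $0.8$ and the other has bias $0.9$. As $m$ grows, \eqref{eq:ulr} tends to about $0.32$ for the right coin and $0.50$ for the wrong one, so a large network is almost certain to err. The prior introduces a small bias at each agent, and averaging removes the noise but not the bias, as in the problem of Neyman and Scott~\cite{ns}. Yet the network holds $2m$ tosses of each coin. To use them, the agents must discover how far their models resemble each other, without assuming that they do.

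For networks of trained classifiers, upper bounds on the error in terms of Rademacher complexities are given in~\cite{bor,hu}. Error exponents for long training sequences from common sources go back to Gutman~\cite{gut}, with a distributed version in~\cite{he}. Worst-case sample sizes for a single observer are studied in~\cite{gp,kps}. The closest result to ours is that of Li, Nitinawarat and Veeravalli~\cite{lnv}. They showed that a divergence test of Hoeffding's type~\cite{hoe} finds an outlying i.i.d.\ sequence with the optimal exponent, twice a Bhattacharyya distance, when only the typical distribution is known. Our Theorem~\ref{thm:pop} reduces essentially to their result when there are two hypotheses and all agents share one known signal distribution and one sample size.

Comparing a rule with an oracle that is ignorant only of a permutation is an idea from Robbins' compound decision theory~\cite{rob}. Such an oracle is analyzed for known models in~\cite{cw}. It serves as a benchmark for classification and uniformity testing in~\cite{ach,bcw}, where the loss is a polynomial or polylogarithmic factor in the sample size.

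This paper makes three contributions. First, we give a distributed rule that matches the error exponent of such an oracle within a factor $1-\varepsilon$ and an additive constant. The guarantee holds for every finite collection of agents with likelihoods bounded below and with bounded evidence that is balanced across hypotheses. The models may all differ, and no separation between hypotheses is assumed. Second, we compute the optimal exponent when such agents are drawn from an unknown population. Third, we show that, already for coins, every rule that adds up fixed individual scores and treats the hypotheses symmetrically either fails or has an exponent of smaller order.

\medskip\noindent\textbf{Notation:} Agents are indexed by superscripts $i,j$, and time by a subscript $k$. For a vector of counts $z$ with total $|z|$, $P_p(z)$ is its probability under $|z|$ independent draws from $p$. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, and $P[f]$ for the expectation of $f$ under $P$. The set of distributions on $K$ symbols with all entries at least $\alpha$ is $\mathcal P_\alpha$.

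\section{Problem Formulation, Algorithm, and Results}\label{sec:pf}

There are $m$ agents, a set $\Theta$ of $M\ge2$ hypotheses, and $K\geq2$ symbols. Under hypothesis $\theta$, the signals of agent $i$ have an unknown distribution $p^i_\theta$. The agent holds the histogram $Z^i_\theta$ of $R^i_\theta$ independent samples from $p^i_\theta$. It then receives one signal at each time, drawn from $q^i=p^i_{\theta^*}$, where $\theta^*$ is the state of the world. All samples and signals are independent. We set $\delta^i_\theta=p^i_\theta-q^i$ and $R^i=(R^i_\theta)_{\theta\in\Theta}$.

We call the collection of models and sample sizes, together with $\theta^*$, a \emph{crowd}. A crowd is \emph{balanced} if $R^i_\theta$ does not depend on $\theta$. It may still depend on $i$.

The agents communicate over directed graphs $\mathcal G_k$. We write $d^j_k$ for the out-degree of agent $j$, and $N^i_k$ for the set consisting of $i$ and its in-neighbors.

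\begin{assumption}\label{as:graph}
For some $B\ge1$, the union of $\mathcal G_{kB},\dots,\mathcal G_{(k+1)B-1}$ is strongly connected for every $k\geq0$.
\end{assumption}

\begin{assumption}\label{as:model}
The agents know constants $\alpha>0$ and $R$ such that $p^i_\theta\in\mathcal P_\alpha$ and $R^i_\theta\le R$ for all $i$ and $\theta$.
\end{assumption}

Both assumptions are in force throughout. Note that $\alpha\le1/K\le1/2$.

The algorithm has a resolution $0<\eta\le\alpha/4$, and we put $\lambda=1-\eta$. Fix a finite grid $\mathcal Q\subset\mathcal P_\alpha$, depending only on $K,\alpha,\eta$, that comes within $\alpha\eta/2$ of every point of $\mathcal P_\alpha$. Each agent uses its first $T$ signals, where $T=\infty$ is allowed. At time $k$, agent $i$ takes three steps.

\emph{Step 1: choose a reference.} Let $\hat q^i_k$ be the Euclidean projection onto $\mathcal P_\alpha$ of the empirical distribution of the first $\min(k,T)$ signals, with $\hat q^i_0$ uniform. The agent keeps its reference, $c^i_k=c^i_{k-1}$, if $\|c^i_{k-1}-\hat q^i_k\|\le\alpha\eta$. Otherwise, and at $k=0$, it takes for $c^i_k$ a point of $\mathcal Q$ nearest to $\hat q^i_k$.

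\emph{Step 2: dither the evidence.} Since $c^i_k\ge\hat q^i_k-\alpha\eta\ge\lambda\hat q^i_k$ entrywise,
\[
w^i_k=(c^i_k-\lambda\hat q^i_k)/\eta
\]
is a distribution. Before time $0$, the agent marks each training sample independently with probability $\eta$, and attaches to it an independent uniform number in $[0,1]$. At time $k$, it replaces each marked sample by the quantile of $w^i_k$ at that number. This gives new histograms $X^i_k=(X^i_{\theta,k})_{\theta\in\Theta}$. The pair $\xi^i_k=(c^i_k,X^i_k)$ is the agent's \emph{record}. There are $D=|\mathcal Q|\binom{R+K}{K}^M$ possible records.

\emph{Step 3: communicate.} Let $\mathbf e(\xi)\in\mathbb R^D$ be the indicator vector of $\xi$. Starting from $y^i_0=1$ and $u^i_0=\mathbf e(\xi^i_0)$, the agent computes
\begin{equation}\label{eq:push}
y^i_{k+1}=\sum_{j\in N^i_k}\frac{y^j_k}{d^j_k+1},\qquad
u^i_{k+1}=\sum_{j\in N^i_k}\frac{u^j_k}{d^j_k+1}+\mathbf e(\xi^i_{k+1})-\mathbf e(\xi^i_k).
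\end{equation}

The \emph{$\theta$-context} of a record $\xi=(c,x)$ consists of $c$, $|x_\theta|$ and $(x_\vartheta)_{\vartheta\ne\theta}$. For a nonnegative $h\in\mathbb R^D$, let $h_\theta(\xi)$ be $h(\xi)$ divided by the total mass of the records with the same $\theta$-context. With $h$ the positive part of $u^i_k/y^i_k$, the belief of agent $i$ is given by
\begin{equation}\label{eq:belief}
\log\mu^i_k(\theta)=\sum_{\xi=(c,x):\,h(\xi)>0}h(\xi)\log\frac{P_c(x_\theta)}{h_\theta(\xi)}.
\end{equation}

\begin{remark}
Formula~\eqref{eq:belief} has the form of~\eqref{eq:ulr}. The denominator is now the frequency of the agent's histogram among comparable agents, rather than its probability under a prior. Dithering makes agents with slightly different signal distributions exactly comparable in the limit. Random filters are used for a similar purpose in~\cite{gol}. A message consists of $D+1$ numbers, and the agents need neither identifiers nor the value of $m$.
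\end{remark}

We next define the benchmark. A \emph{look-alike} of a balanced crowd is specified by a permutation $\tau$ of $\Theta$ and a permutation $\sigma$ of the agents such that
\[
R^{\sigma(i)}=R^i\quad\text{and}\quad\|q^{\sigma(i)}-q^i\|\le\eta\qquad\text{for all }i.
\]
In the look-alike, agent $i$ has the model $q^i+\delta^{\sigma(i)}_\theta$ for hypothesis $\tau(\theta)$, and the state is $\tau(\theta^*)$. These models are distributions because $\eta<\alpha$. The crowd is one of its own look-alikes. Define
\begin{equation}\label{eq:opt}
\OPT_\eta=\inf_\psi\ \max_{\text{look-alikes}}\ \Pr(\psi\text{ does not output the state}).
\end{equation}
The infimum is over all randomized centralized rules that see all the evidence. They may be tailored to the given crowd, so they may use every $q^i$ and the list of all $\delta^i_\theta$. The signals would not help them, since the signals have the same law in all look-alikes.

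\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:graph} and~\ref{as:model} hold.
\begin{enumerate}
\item[(a)] Almost surely, the beliefs of all agents converge to a common limit $\mu(\theta)$. If $T=\infty$, then $\Pr(\mu(\theta^*)\le e^{-x})\le3^De^{-mx/2}$ for every $x>0$.
\item[(b)] Let $P_e=\Pr(\mu(\theta)\ge\mu(\theta^*)\text{ for some }\theta\ne\theta^*)$, and let $T=\infty$. For every $\varepsilon\in(0,1)$ there is $\eta_0=\eta_0(\varepsilon,\alpha,K,M,R)>0$ with the following property. For each $\eta\le\eta_0$ there is $C=C(\varepsilon,\eta,\alpha,K,M,R)$ such that every balanced crowd, of every size, satisfies
\[
P_e\le C\,\OPT_\eta^{\,1-\varepsilon}.
\]
\end{enumerate}
\end{theorem}

Outside the event that defines $P_e$, all agents eventually rank $\theta^*$ strictly first. Part (b) is uniform over crowds. It therefore gives the oracle's exponent, up to the factor $1-\varepsilon$, along any sequence of balanced crowds with $\OPT_\eta\to0$. This includes sequences in which the separation shrinks with $m$, or in which a vanishing fraction of the agents is informative.

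The exponent has a closed form for a \emph{sampled crowd}, in which the tuples $(p^i_\theta,R^i_\theta)_{\theta\in\Theta}$ are drawn independently from a law $\pi$. Error probabilities then include this randomness. Consider one agent and a hypothesis $\theta\ne\theta^*$. Let $W_\theta$ be the conditional law of $Z_\theta$ given $q$, the sample sizes, and $(Z_\vartheta)_{\vartheta\ne\theta,\theta^*}$. Define
\begin{equation}\label{eq:exp}
\rho_\theta=\E\Bigg[\bigg(\sum_{|z|=R_\theta}\sqrt{P_q(z)W_\theta(z)}\bigg)^2\Bigg],\qquad
\mathcal E(\pi)=\min_{\theta\ne\theta^*}\log\frac1{\rho_\theta}.
\end{equation}

\begin{theorem}\label{thm:pop}
Let Assumption~\ref{as:graph} hold, and let $\pi$ be any law under which Assumption~\ref{as:model} holds almost surely.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there are $\eta_0>0$ and $T_0<\infty$, depending on $\pi$ but not on $m$, such that $P_e\le Ce^{-m(\mathcal E(\pi)-\varepsilon)}$ whenever $\eta\le\eta_0$ and $T\ge T_0$. The constant $C$ does not depend on $m$.
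\item[(b)] If the evidence is almost surely balanced, then every centralized rule, even one that is given $\pi$ and all $q^i$, errs with probability at least $\frac12e^{-m\mathcal E(\pi)-C'\sqrt m}$ under some relabeling of the hypotheses. The constant $C'$ does not depend on $m$.
\end{enumerate}
\end{theorem}

Thus the number of signals that each agent needs does not grow with the network. We also record a simple guarantee that requires neither balance nor a population.

\begin{corollary}\label{cor:two}
Let $T=\infty$ and $\Delta_\theta=\frac1m\sum_{i:R^i_\theta\ge2}\|\delta^i_\theta\|_2^2$. For every crowd and every $\eta\le\alpha/4$,
\[
P_e\le3^D\sum_{\theta\ne\theta^*}e^{-m\Delta_\theta^2/128}.
\]
\end{corollary}

\begin{remark}
One sample would not suffice in Corollary~\ref{cor:two}. Let $K=M=2$, let every $q^i$ be a fair coin, and let each wrong coin have bias $1/4$ or $3/4$, independently and with equal probability. With one toss per coin, all the evidence consists of fair bits, whichever hypothesis is true. Every rule therefore errs with probability at least $1/2$ on some such crowd. An oracle that knows which agent has which bias has an exponentially small error. Hence the permutation $\sigma$ cannot be dropped from~\eqref{eq:opt}.
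\end{remark}

\section{Centralized Analysis of the Evidence of a Crowd}\label{sec:central}

In this section we ignore the network, which enters in Section~\ref{sec:conv}. We begin with the limitations of rules such as~\eqref{eq:ulr}.

Call a rule for two hypotheses \emph{additive} if it decides by the sign of $\sum_is(q^i,Z^i_{\theta_1},Z^i_{\theta_2})$, where $s$ is a fixed real function that changes sign when its last two arguments are exchanged. Ties count as errors. This class contains~\eqref{eq:ulr} for every prior, and the limiting decision of equally weighted log-linear learning with smoothed histograms as likelihoods.

Consider the crowd in which every agent has $R\ge1$ tosses of the right coin, with bias $q\in(0,1)$, and $R$ tosses of the wrong coin, with bias $q+\delta$. By~\eqref{eq:exp}, its optimal exponent is
\[
-2R\log\Big(\sqrt{q(q+\delta)}+\sqrt{(1-q)(1-q-\delta)}\Big)=\frac{R\delta^2}{4q(1-q)}+O(|\delta|^3).
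\]

\begin{proposition}\label{prop:add}
For every additive rule, every $R$ and every $q$, at least one of the following holds for this crowd.
\begin{enumerate}
\item[(i)] For all small $\delta$ of one sign, the error probability tends to $1$ as $m\to\infty$.
\item[(ii)] The error exponent in $m$ is $O(\delta^4)$ as $\delta\to0$.
\end{enumerate}
For rule~\eqref{eq:ulr}, with any prior $\varpi$ on $(0,1)$, case (i) holds for all but finitely many $q$.
\end{proposition}

\begin{proof}
Let $\theta_1$ be true, and let $g(\delta)=\E s$. This is a polynomial, and $g(0)=0$ by antisymmetry. If $g'(0)\ne0$, then $g<0$ on one side of $0$, and the law of large numbers gives (i).

Suppose $g'(0)=0$, so that $g=O(\delta^2)$. If $g(\delta)\le0$, the exponent is zero. Otherwise $s(q,\cdot,\cdot)$ takes both signs. By Cram\'er's theorem, the exponent is then $-\min_{t\ge0}\ell(t)$, where $\ell(t)=\log\E e^{-ts}$. We have $\ell(0)=0$, $\ell'(0)=-g$, and $\ell''\ge v$ on $[0,1]$ for some $v>0$ and all small $\delta$. By convexity, the exponent is at most $g^2/(2v)$ once $g<v$. This gives (ii).

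In~\eqref{eq:ulr}, a histogram with $z$ heads contributes $z\log q+(R-z)\log(1-q)+\varphi(z)$, where $\varphi$ does not depend on $q$. The expectation of $\varphi$ is a polynomial $\chi$ in the bias of the coin, so
\[
-g'(0)=R\log\frac q{1-q}+\chi'(q).
\]
This function of $q$ is analytic on $(0,1)$ and diverges at both ends. It therefore has finitely many zeros.
\end{proof}

\subsection{The Likelihood Ratio of the Crowd}

\begin{lemma}\label{lem:settle}
Almost surely, each record $\xi^i_k$ is eventually equal to a final record $\xi^i=(c^i,X^i)$. Let $\hat q^i=\lim_k\hat q^i_k$, which equals $q^i$ if $T=\infty$. Then $\|c^i-\hat q^i\|\le\alpha\eta$. Given all the signals, the $X^i_\theta$ are independent histograms of $R^i_\theta$ draws from $c^i+\lambda(p^i_\theta-\hat q^i)$.
\end{lemma}

\begin{proof}
From some time on, $\|\hat q^i_k-\hat q^i\|\le\alpha\eta/4$. A reference chosen after that time is within $\alpha\eta$ of all later estimates, so it is never changed. Hence $c^i_k$ settles, and $w^i_k\to w^i=(c^i-\lambda\hat q^i)/\eta$. Almost surely, no attached uniform number equals a cumulative sum of $w^i$, so the quantiles settle too. A dithered sample has law $\lambda p^i_\theta+\eta w^i$, as claimed.
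\end{proof}

Let $h$ be the empirical distribution of the final records. We define $\mu(\theta)$ by inserting $h$ in~\eqref{eq:belief}, so that
\begin{equation}\label{eq:limit}
\mu(\theta)^m=\prod_{i=1}^m\frac{P_{c^i}(X^i_\theta)}{h_\theta(\xi^i)}.
\end{equation}
For $0<t<1$, set
\[
C_t=\Big(\frac{1+t}{1-t}\Big)^D,\qquad\Gamma=\prod_{i=1}^m\Big(1+\frac{\|\hat q^i-q^i\|}{\alpha}\Big)^R.
\]
If $T=\infty$, then $\Gamma=1$. The next lemma controls the belief on the true hypothesis. Its reduction to binomial variables follows Agrawal~\cite{agr}.

\begin{lemma}\label{lem:true}
Let $\mathcal F$ be generated by the signals and all $X^i_\theta$ with $\theta\ne\theta^*$. Then $\E[\mu(\theta^*)^{-tm}\mid\mathcal F]\le C_t\Gamma$.
\end{lemma}

\begin{proof}
Let $\hat P$ be the empirical distribution of $n$ independent draws from a law $P$ on $l$ points, and let $G=nD_{KL}(\hat P\|P)$. We claim that
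\begin{equation}\label{eq:mgf}
\E e^{tG}\le\Big(\frac{1+t}{1-t}\Big)^{l-1}.
\end{equation}
For $l=2$, the Chernoff bound for each tail gives $\Pr(G>x)\le2e^{-x}$. Integration gives $\E e^{tG}\le1+2t/(1-t)$. For $l>2$, the chain rule splits $G$ into the binary statistic of the first point and the statistic of the remaining draws on $l-1$ points. Conditioning on the count of the first point proves~\eqref{eq:mgf} by induction.

The $\theta^*$-contexts are $\mathcal F$-measurable. Suppose first that each $X^i_{\theta^*}$ has law $P_{c^i}$. Then $-m\log\mu(\theta^*)$ is a sum of conditionally independent statistics of the form $G$, one for each occupied context. Their values of $l$ add up to at most $D$, which gives the bound $C_t$.

In general, a dithered sample for $\theta^*$ has law $c^i+\lambda(q^i-\hat q^i)$. Its density with respect to $c^i$ is at most $1+\|\hat q^i-q^i\|/\alpha$. Changing the measure therefore costs at most the factor $\Gamma$.
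\end{proof}

Fix $\theta\ne\theta^*$, and write $x_\circ=(x_\vartheta)_{\vartheta\ne\theta,\theta^*}$. A \emph{challenger} is a family of positive distributions $V(\cdot\mid c,r,x_\circ)$ on the histograms of size $r_\theta$. It is indexed by a reference $c$, a vector of sample sizes $r$, and $x_\circ$.

\begin{lemma}\label{lem:chal}
For every challenger $V$, which may depend on the crowd and on the signals,
\[
\Pr\big(\mu(\theta)\ge\mu(\theta^*)\mid\text{signals}\big)\le C_t\Gamma\prod_{i=1}^ma_i^t,
\qquad a_i=\E\Big[\frac{P_{c^i}(X^i_\theta)}{V(X^i_\theta\mid c^i,R^i,X^i_\circ)}\Bigm|\text{signals}\Big].
\]
\end{lemma}

\begin{proof}
The indices of $V$ are functions of the $\theta$-context. Within each context, the empirical distribution maximizes the likelihood. Hence~\eqref{eq:limit} gives
\[
\mu(\theta)^m\le\Pi:=\prod_i\frac{P_{c^i}(X^i_\theta)}{V(X^i_\theta\mid c^i,R^i,X^i_\circ)}.
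\]
On the event in question, $\Pi^t\mu(\theta^*)^{-tm}\ge1$. Since $\Pi$ is $\mathcal F$-measurable, Markov's inequality and Lemma~\ref{lem:true} bound the probability by $C_t\Gamma\,\E[\Pi^t\mid\text{signals}]$. Independence and Jensen's inequality complete the proof.
\end{proof}

\subsection{The Exponent of a Class of Similar Agents}

We now introduce the quantity that governs both the upper and the lower bound. Let $\mathcal X$ be a finite set with an involution $x\mapsto x^\dagger$. In our application, $\dagger$ exchanges the histograms of $\theta$ and $\theta^*$. Call a function $f$ \emph{odd} if $f(x^\dagger)=-f(x)$. Call a measure \emph{symmetric} if it is invariant under $\dagger$, or equivalently if every odd function has integral zero.

Let $P=(P^1,\dots,P^n)$ be laws on $\mathcal X$ that give every point mass at least $\gamma\in(0,1)$. Define
\begin{equation}\label{eq:J}
J(P)=\sup_{f\text{ odd}}\Phi(f),\qquad\Phi(f)=-\sum_{i=1}^n\log P^i[e^{-f}].
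\end{equation}

\begin{lemma}\label{lem:J}
The supremum is attained at an $f$ with $\|f\|\le\log(1/\gamma)$ and $n\|f\|^2\le J(P)/\gamma^3$. The tilted laws $U^i\propto P^ie^{-f}$ give every point mass at least $\gamma^3$, and $\sum_iU^i$ is symmetric.
\end{lemma}

\begin{proof}
An odd $f$ takes both values $\pm\|f\|$, so $P^i[e^{-f}]\ge\gamma e^{\|f\|}$. Thus $\Phi(f)\ge\Phi(0)=0$ forces $\|f\|\le\log(1/\gamma)$, and a maximizer exists. Its first-order condition says that $\sum_iU^i[g]=0$ for every odd $g$.

For $s\in[0,1]$, the law proportional to $P^ie^{-sf}$ has masses at least $\gamma e^{-2\|f\|}\ge\gamma^3$. The variance of $f$ under this law is therefore at least $2\gamma^3\|f\|^2$. So $s\mapsto\Phi(sf)$ has second derivative at most $-2n\gamma^3\|f\|^2$, and its derivative vanishes at $s=1$. Taylor's formula gives $0=\Phi(0)\le J(P)-n\gamma^3\|f\|^2$.
\end{proof}

The best challenger attains the exponent $J$.

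\begin{lemma}\label{lem:dual}
Let $\mathcal X$ consist of triples $(z',z,x_\circ)$ in a product set, with $\dagger$ exchanging $z'$ and $z$. Suppose that $P^i(z',z,x_\circ)=P_0(z')G^i(z,x_\circ)$ for a common law $P_0$. Then there are positive distributions $V(\cdot\mid x_\circ)$ such that
\[
\prod_ia_i\le e^{-J(P)},\qquad a_i=\sum_{z,x_\circ}G^i(z,x_\circ)\frac{P_0(z)}{V(z\mid x_\circ)}.
\]
\end{lemma}

\begin{proof}
Every $a_i$ tends to infinity when an entry of $V$ tends to zero. Hence $\sum_i\log a_i$ has a positive minimizer $V$. Define the laws
\[
Q^i(z,x_\circ)=\frac{G^i(z,x_\circ)P_0(z)}{a_iV(z\mid x_\circ)},\qquad S^i(z',z,x_\circ)=V(z'\mid x_\circ)Q^i(z,x_\circ).
\]
The Lagrange condition says that $\sum_iQ^i(z,x_\circ)/V(z\mid x_\circ)$ does not depend on $z$. It follows that $\sum_iS^i$ is symmetric. Moreover, $\log(S^i/P^i)=g-\log a_i$, where
\[
g=\log\frac{V(z'\mid x_\circ)}{P_0(z')}-\log\frac{V(z\mid x_\circ)}{P_0(z)}
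\]
is odd. For any odd $f$, Jensen's inequality gives
\[
-\log P^i[e^{-f}]=-\log S^i[e^{-f}P^i/S^i]\le S^i[f+g]-\log a_i.
\]
The terms $S^i[f+g]$ add up to zero, so $\Phi(f)\le-\sum_i\log a_i$.
\end{proof}

The next lemma shows that dithering costs only a small \emph{fraction} of $J$. An additive loss proportional to $n$ would not suffice, because $J$ may be much smaller than $n$.

\begin{lemma}\label{lem:stable}
Let $\mathsf K$ be a Markov kernel on $\mathcal X$ that commutes with $\dagger$ and satisfies $\mathsf K(x,x)\ge1-\zeta$ for all $x$, where $\zeta\le1/4$. Then
\[
J(P^1\mathsf K,\dots,P^n\mathsf K)\ge(1-A_\gamma\zeta)J(P),
\]
where $A_\gamma$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Let $f$ be as in Lemma~\ref{lem:J}. As an operator in the maximum norm, $\mathsf K-I$ has norm at most $2\zeta\le1/2$. Hence $g=\mathsf K^{-1}f$ exists and is odd, with $\|g\|\le2\|f\|$ and $\|g-f\|\le4\zeta\|f\|$.

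Write $e^{-v}=1-v+\varrho(v)$. Because $\mathsf Kg=f$, the linear terms cancel in
\[
\mathsf Ke^{-g}-e^{-f}=(\mathsf K-I)\varrho(g)+\big(\varrho(g)-\varrho(f)\big).
\]
For $|v|\le2\log(1/\gamma)$, we have $|\varrho(v)|\le\gamma^{-2}v^2/2$ and $|\varrho'(v)|\le\gamma^{-2}|v|$. The two terms on the right are thus at most $4\gamma^{-2}\zeta\|f\|^2$ and $8\gamma^{-2}\zeta\|f\|^2$. Since $e^{-f}\ge\gamma$,
\[
\mathsf Ke^{-g}\le e^{-f}\big(1+12\gamma^{-3}\zeta\|f\|^2\big).
\]
Using $g$ in~\eqref{eq:J} shows that the new exponent is at least $J(P)-12\gamma^{-3}\zeta n\|f\|^2$. Lemma~\ref{lem:J} gives the claim with $A_\gamma=12\gamma^{-6}$.
\end{proof}

\subsection{A Lower Bound for Shuffled Evidence}

The \emph{overlap} of two laws $P$ and $Q$ is $\sum_x\min(P(x),Q(x))$. It is a lower bound on the sum of the two error probabilities of any test between them. The usual method of types would lose a power of $m$ at this point, and the following lemma avoids that loss. Related estimates for shuffled samples appear in~\cite{tp,hn}.

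\begin{lemma}\label{lem:overlap}
Let $U^1,\dots,U^n$ give every point of $\mathcal X$ mass at least $\beta>0$, and let $\sum_iU^i$ be symmetric. Let $H$ be the histogram of independent draws, one from each $U^i$, and let $H^\dagger(x)=H(x^\dagger)$. Then the laws of $H$ and $H^\dagger$ have overlap at least $\omega_\beta>0$, which depends only on $\beta$.
\end{lemma}

\begin{proof}
Let $l=|\mathcal X|$, so that $l\le1/\beta$. Each $U^i$ is a mixture that gives weight $\beta$ to the uniform law. Accordingly, write $H=H_1+H_2$, where $H_2$ counts the $\nu$ uniform draws. Given $H_1$, both $H_2$ and $H_2^\dagger$ are uniform multinomials with $\nu$ trials. By concavity of the minimum, the overlap is at least the expected overlap between such a multinomial and its translate by $v=H_1-H_1^\dagger$.

The integer vector $v$ has coordinate sum zero. It has mean zero by symmetry, and it is a sum of $n$ independent vectors of squared length at most $2$. Hence $\Pr(\|v\|_2^2>8n)\le1/4$. Also, $\nu$ is binomial with parameters $n$ and $\beta$. For large $n$, with probability at least $1/2$, we therefore have both $\nu\ge\beta n/2$ and $\|v\|_2\le4\sqrt{\nu/\beta}$.

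By Stirling's formula, for large $\nu$, every histogram within Euclidean distance $(1+4/\sqrt\beta)\sqrt\nu$ of the multinomial's mean has probability at least $b_1\nu^{-(l-1)/2}$. At least $b_2\nu^{(l-1)/2}$ histograms lie within distance $\sqrt\nu$ of the mean. Here $b_1,b_2>0$ depend only on $\beta$. So the overlap is at least $b_1b_2/2$ for $n\ge n_0(\beta)$.

For $n<n_0$, all draws are uniform with probability at least $\beta^{n_0}$, and then $v=0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Split the agents into at most $L$ classes. Let each class have its own set $\mathcal X$ and laws $P^i$ with masses at least $\gamma$, and let $J$ be the sum of the exponents~\eqref{eq:J} of the classes. Draw independently from each $P^i$, and shuffle the results uniformly within each class. Let $\mathbb P$ be the law of the resulting array, and $\mathbb P^\dagger$ its law after $\dagger$ is applied to every entry. For every $\varepsilon>0$, the overlap of $\mathbb P$ and $\mathbb P^\dagger$ is at least $b\,e^{-(1+\varepsilon)J}$, where $b=b(\gamma,L,\varepsilon)>0$.
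\end{lemma}

\begin{proof}
Let $H$ be the list of the class histograms. Under both laws, the array is uniform given $H$. The overlap therefore equals $\sum_H\min(\mathbb P(H),\mathbb P(H^\dagger))$.

In each class, take $f$ and $U^i$ from Lemma~\ref{lem:J}. Let $\mathbb U$ be the law of $H$ under the $U^i$. Let $F(H)$ be the sum, over all agents, of the $f$ of the agent's class at its draw. Then
\[
\mathbb P(H)=\mathbb U(H)e^{-J+F(H)},\qquad F(H^\dagger)=-F(H),
\]
and so
\[
\min\big(\mathbb P(H),\mathbb P(H^\dagger)\big)\ge e^{-J-|F(H)|}\min\big(\mathbb U(H),\mathbb U(H^\dagger)\big).
\]
A minimum of two products is at least the product of the minima. By Lemma~\ref{lem:overlap}, the last minimum therefore sums to at least $\omega=(\omega_{\gamma^3})^L$.

By Lemma~\ref{lem:J}, $F$ has mean zero and variance at most $J/\gamma^3$ under $\mathbb U$. With $a=2/(\gamma^3\omega)$, Chebyshev's inequality gives $\mathbb U(|F|>\sqrt{aJ})\le\omega/2$. The overlap is thus at least $\frac\omega2e^{-J-\sqrt{aJ}}$. Finally, $\sqrt{aJ}\le\varepsilon J+a/(4\varepsilon)$.
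\end{proof}

\section{Convergence and Optimality of the Social Learning Rule}\label{sec:conv}

We now prove the results of Section~\ref{sec:pf}. Let $[A_k]_{ij}=1/(d^j_k+1)$ for $j\in N^i_k$, and $[A_k]_{ij}=0$ otherwise. These matrices are column stochastic. Write $A_{k:l}=A_k\cdots A_l$. We use the following known fact about their products.

\begin{lemma}[Corollary 2 in~\cite{no}]\label{lem:mix}
Under Assumption~\ref{as:graph}, there are stochastic vectors $\phi_k$ and constants $C_0$ and $\kappa\in(0,1)$ such that $|[A_{k:l}]_{ij}-\phi^i_k|\le C_0\kappa^{k-l}$ for all $i,j$ and $k\ge l\ge0$. Moreover, $[A_{k:0}\mathbf 1]_i\ge m^{-mB}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By~\eqref{eq:push}, $\sum_ju^j_k=\sum_j\mathbf e(\xi^j_k)$ and $\sum_jy^j_k=m$ at all times. By Lemma~\ref{lem:settle}, the records are final from some finite time $l$ on, and then $\sum_j(u^j_l-y^j_lh)=0$. For $k\ge l$,
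\[
u^i_{k+1}-y^i_{k+1}h=\sum_j\big([A_{k:l}]_{ij}-\phi^i_k\big)\big(u^j_l-y^j_lh\big).
\]
Lemma~\ref{lem:mix} shows that $u^i_k/y^i_k\to h$. The right side of~\eqref{eq:belief} is a linear function plus a difference of entropies, so it is continuous on the nonnegative orthant. Hence $\mu^i_k(\theta)\to\mu(\theta)$. The tail bound follows from Markov's inequality and Lemma~\ref{lem:true} with $t=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Condition on the signals. This fixes references with $\|c^i-q^i\|\le\alpha\eta$. Group the agents into classes by the value of $(c^i,R^i)$. There are at most $L=|\mathcal Q|(R+1)$ classes. Fix $\theta\ne\theta^*$. For each class, let $\mathcal X$ be the set of $M$-tuples of histograms of the relevant size, and let $\dagger$ exchange the entries for $\theta$ and $\theta^*$. This is where balance is used.

We compare two laws on $\mathcal X$ for each agent. Under both, the $M$ histograms are independent. Under $\tilde P^i$, hypothesis $\vartheta$ has the model $c^i+\lambda\delta^i_\vartheta$. By Lemma~\ref{lem:settle}, this is the law of $X^i$. Under $P^i$, it has the model $c^i+\delta^i_\vartheta/\lambda$. Since $\eta\le\alpha/4\le1/8$, the entries of these models are at least
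\[
\lambda\alpha\ge\frac\alpha2\qquad\text{and}\qquad\alpha-\alpha\eta-\frac\eta{1-\eta}\ge\frac\alpha2,
\]
respectively. Both laws therefore have masses at least $\gamma=(\alpha/2)^{M\max(R,1)}$, which does not depend on $\eta$. Let $\tilde J$ and $J$ be the corresponding sums of class exponents.

\emph{Upper bound.} Under $\tilde P^i$, the histogram of $\theta^*$ has law $P_{c^i}$, which is common to the class. Choose a challenger class by class with Lemma~\ref{lem:dual}. Lemma~\ref{lem:chal}, with $t=1-\varepsilon/3$, gives
\begin{equation}\label{eq:up}
\Pr\big(\mu(\theta)\ge\mu(\theta^*)\mid\text{signals}\big)\le C_te^{-(1-\varepsilon/3)\tilde J}.
\end{equation}

\emph{Comparison.} In a class with reference $c$, let $\mathsf K$ keep each sample with probability $\lambda^2$ and otherwise redraw it from $c$. Then $\tilde P^i=P^i\mathsf K$. The kernel commutes with $\dagger$, and $\mathsf K(x,x)\ge1-2MR\eta$. Choose $\eta_0\le\alpha/4$ so that $2MR\eta_0\le\min(1/4,\varepsilon/(3A_\gamma))$. Lemma~\ref{lem:stable} gives
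\begin{equation}\label{eq:mid}
\tilde J\ge(1-\varepsilon/3)J.
\end{equation}

\emph{Lower bound.} Let $\sigma$ be a permutation that preserves the classes. Then $\|q^{\sigma(i)}-q^i\|\le2\alpha\eta\le\eta$, so $\sigma$ defines a look-alike. Give agent $i$ histograms drawn from $P^{\sigma(i)}$. Keep each of its samples with probability $\lambda$, and otherwise redraw it from $(q^i-\lambda c^i)/\eta$. This is a distribution because $q^i\ge c^i-\alpha\eta\ge\lambda c^i$. The resulting model for $\vartheta$ is
\[
\lambda\big(c^i+\delta^{\sigma(i)}_\vartheta/\lambda\big)+q^i-\lambda c^i=q^i+\delta^{\sigma(i)}_\vartheta,
\]
which is exactly the model in the look-alike. The redrawing depends neither on $\sigma$ nor on the labels of the hypotheses.

Take $\sigma$ uniformly at random. Redrawing turns the law $\mathbb P$ of Lemma~\ref{lem:lower} into a mixture of look-alikes with state $\theta^*$. It turns $\mathbb P^\dagger$ into a mixture of look-alikes with state $\theta$. Any rule in~\eqref{eq:opt} thus yields a test between $\mathbb P$ and $\mathbb P^\dagger$, each of whose errors is at most the rule's worst error. Lemma~\ref{lem:lower} gives
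\begin{equation}\label{eq:low}
2\,\OPT_\eta\ge b\,e^{-(1+\varepsilon/3)J},\qquad b=b(\gamma,L,\varepsilon/3).
\end{equation}

Since $(1-\varepsilon/3)^2\ge(1-\varepsilon)(1+\varepsilon/3)$, inequalities~\eqref{eq:up}--\eqref{eq:low} imply
\[
\Pr\big(\mu(\theta)\ge\mu(\theta^*)\mid\text{signals}\big)\le C_t\,(2\,\OPT_\eta/b)^{1-\varepsilon}.
\]
The right side does not depend on the signals. Averaging over them and summing over $\theta\ne\theta^*$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
(a) Fix $\theta\ne\theta^*$. Let $V^*\propto\sqrt{P_qW_\theta}$, regarded as a function of $q$, the sample sizes and $Z_\circ$. Its masses are at least $\alpha^R$, and
\[
\E\big[P_q(Z_\theta)/V^*(Z_\theta)\big]=\rho_\theta.
\]
Continuous functions are dense in $L^1$, and projection onto a closed convex set is continuous. So we can approximate $V^*$ in probability by a family $V$ of distributions that is continuous in $q\in\mathcal P_\alpha$ and also has masses at least $\alpha^R$. By bounded convergence, we may arrange that $\E[P_q(Z_\theta)/V(Z_\theta)]\le\rho_\theta e^{\varepsilon/3}$.

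Apply Lemma~\ref{lem:chal} given the crowd, with $V$ evaluated at the references. The agents are independent and identically distributed, so
\[
\Pr\big(\mu(\theta)\ge\mu(\theta^*)\big)\le C_t\Big(\E\big[(1+\|\hat q^1-q^1\|/\alpha)^R\,a_1^t\big]\Big)^m.
\]
Let $\eta\to0$ and $T\to\infty$. Then $\hat q^1$ and $c^1$ tend to $q^1$ in probability, and $X^1=Z^1$ with probability at least $1-MR\eta$. By bounded convergence and Jensen's inequality, the limit of the expectation is at most $(\rho_\theta e^{\varepsilon/3})^t$. Choose $t$ close to $1$, and then $\eta_0$ and $T_0$, so that the expectation is at most $\rho_\theta e^\varepsilon$ for every $\theta\neq\theta^*$. A union bound proves (a).

(b) Let $\theta$ attain the minimum in~\eqref{eq:exp}. Given the $q^i$, the signals carry no further information. Let $P$ be the law of one agent's $q$, sample sizes and evidence, and let $P^\dagger$ be this law with the labels $\theta$ and $\theta^*$ exchanged. Given $q$, the sample sizes and $Z_\circ$, the pair $(Z_{\theta^*},Z_\theta)$ has law $P_q\otimes W_\theta$ under $P$ and $W_\theta\otimes P_q$ under $P^\dagger$. Hence $\int\sqrt{dP\,dP^\dagger}=\rho_\theta$.

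The overlap of the $m$-fold products equals $\rho_\theta^m\,\E e^{-|\Lambda|/2}$, where $\Lambda$ is their log-likelihood ratio and the expectation is under the product of the laws $\sqrt{dP\,dP^\dagger}/\rho_\theta$. Under that product, $\Lambda$ is a sum of $m$ independent, uniformly bounded, symmetric variables. So $\E|\Lambda|=O(\sqrt m)$, and Jensen's inequality bounds the overlap below by $\rho_\theta^me^{-C'\sqrt m}$. One of the two error probabilities is at least half of this.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
We use a centered version of the collision statistic of~\cite{gr}. For a histogram $z$ with $|z|\ge2$, let $g_c(z)$ be the average of $\langle e_s-c,e_{s'}-c\rangle$ over pairs of distinct samples, where $e_s$ and $e_{s'}$ are the indicator vectors of their symbols. For $|z|<2$, let $g_c(z)=0$. Then $|g_c|\le2$, and $P_p[g_c]=\|p-c\|_2^2$ when there are at least two samples.

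Put $\Delta=\lambda^2\Delta_\theta\le2$ and $v=\Delta/16$. Then $V=P_c(1+vg_c)$ is a challenger. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$,
\[
\prod_ia_i\le\exp\big(-m(v\Delta-8v^2)\big)=e^{-m\Delta^2/32}.
\]
Apply Lemma~\ref{lem:chal} with $t=1/2$, and use $\lambda^4\ge1/2$.
\end{proof}

\section{Numerical Analysis}

Table~\ref{tab} evaluates the formulas above for two coins, with two tosses of each coin per agent and a right coin of bias $0.8$. No simulation is involved. The second column is the large-$m$ limit of~\eqref{eq:ulr} for the right coin minus that for the wrong coin. The third is the Cram\'er exponent of the additive rule that selects the smaller value of $\sum_ig_q(Z^i_\theta)$, which has no bias of the kind found in Proposition~\ref{prop:add}(i). The last is the optimal exponent~\eqref{eq:exp}.

\begin{table}[h]
\centering
\caption{Three populations with $K=M=R=2$.}\label{tab}
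\begin{tabular}{l|ccc}
Bias of the wrong coin & Gap in~\eqref{eq:ulr} & Collision rule & $\mathcal E(\pi)$\\\hline
$0.9$ for all agents & $-0.180$ & $0.0014$ & $0.0404$\\
$0.7$ for all agents & $\phantom{-}0.208$ & $0.0007$ & $0.0270$\\
$0.7$ or $0.9$ with equal probability & $\phantom{-}0.014$ & $0.0009$ & $0.0009$
\end{tabular}
\end{table}

In the first row, rule~\eqref{eq:ulr} selects the wrong coin. The collision rule is consistent in all three rows, but in the first two its exponent is about 30 and 40 times smaller than the optimum. In the last row the agents' deviations have no common direction, and the collision rule is close to optimal. By Theorem~\ref{thm:pop}, rule~\eqref{eq:belief} approaches the last column in every row, without being told which population it faces.

\section{Conclusions}

A fixed prior on the uncertain models can mislead a large network, and fixed individual scores cannot exploit what the agents' models have in common. Replacing the prior by the empirical distribution of the network's evidence resolves both problems. For finite alphabets, likelihoods bounded below, and bounded, balanced evidence, the resulting rule has limiting error at most $C\,\OPT_\eta^{1-\varepsilon}$ on every crowd. For sampled crowds of this kind, the optimal exponent is~\eqref{eq:exp}.

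Several questions remain. For unbalanced evidence we proved upper bounds, but not optimality. The message dimension $D$ is exponential in $M$, and our constants, although independent of the number of agents, are large. Finally, the guarantees concern limiting beliefs, and the time needed to approach them is subject to the mixing time of push-sum on the given graphs.

\end{document}
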